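# Reinforcement Learning with Polynomial Learning Rate in Mismatched Decomposable Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study discounted reinforcement learning when the true system is only close to a member of a decomposable family. Such a family has $N$ subsystems, each with at most $m$ candidate parameters, coupled through observed variables. Rewards lie in $[0,1]$ and $H=1/(1-\gamma)$. Closeness means total variation distance at most $\epsilon/(\rho H^2)$ at every state-action pair, where $\epsilon$ is the target accuracy and $\rho$ is known and exceeds an absolute constant. For fixed $\gamma\ge1/2$ and $\epsilon\le H/17$, we prove that a policy mistake bound polynomial in $N$ and $m$ is attainable if and only if $\rho=\Omega(\min\{N,\sqrt{Nm}\})$. Below this threshold, the logarithm of the optimal mistake count is of order $\min\{N/\rho,\,Nm/\rho^2\}$, up to a factor $\log(Nm)$. Deterministic optimistic algorithms that keep a separate elimination list for each subsystem, as D-PEL does, need $\rho=\Omega(N)$ even when $m=2$. We further consider factored models with $N$ binary variables, three parents per variable and three actions. There, the threshold for bounds polynomial in $N$, $H$ and $1/\epsilon$ is $\Theta(\sqrt N)$.

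**Keywords:** Reinforcement Learning, Model mismatch, Lower bounds, Cover-free families

## 1. Introduction

Prior knowledge of a system can greatly reduce the number of suboptimal decisions made while learning to control it. Suppose the system belongs to a finite family $\{M_\theta\}_{\theta\in\Theta}$. The Parameter Elimination (PEL) algorithm of Dyagilev, Mannor and Shimkin (n.d.) then makes a number of mistakes nearly linear in $|\Theta|$, whatever the state and action spaces. Lattimore et al. (2013) obtained nearly optimal rates for this problem. For a *decomposable* system of $N$ subsystems with $m$ candidates each, the D-PEL algorithm of Dyagilev et al. replaces $|\Theta|=m^N$ by $Nm$.

A finite family rarely contains the true system. Dyagilev et al. end by stating that both algorithms extend, with similar guarantees, to systems sufficiently close to a member of the family. They do not say how close. A one-step error $\zeta$ changes values by at most $H^2\zeta$, so one might hope for accuracy $\epsilon=O(H^2\zeta)$. The following example shows what stands in the way.

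**Example 1** Let $N$ be prime. Each subsystem $i\in\mathbb F_N$ has an unknown parameter $\theta^i\in\mathbb F_N$, and an action is a polynomial $w$ of degree at most $d$. Subsystem $i$ raises an alarm with a small probability $p$ if $w(i)=\theta^i$, and any alarm leads to a rewarding state. If $\theta$ lists the values of a polynomial $c$, then action $c$ succeeds with probability about $Np$, and every other action with probability at most $dp$. A model error of $dp$ can silence all the other actions, which leaves an unguided search among $N^{d+1}$ possibilities.

We call $\rho=\epsilon/(H^2\zeta)$ the *amplification* of the model error. Our main result is that polynomial mistake bounds require, and are attained with, an amplification of order
$$\rho_*=\min\{N,\sqrt{Nm}\}.$$
Thus the exponential gain from decomposition has a price in robustness, and every algorithm pays it.

Adding up the errors of separately estimated subsystems, as in the simulation lemma of Kearns and Koller (1999), costs a factor $N$. We show that deterministic algorithms of the D-PEL form cannot avoid this factor, whichever test they use. To reach $\sqrt{Nm}$ we eliminate whole parameter vectors, and show that the vectors responsible for exploration form a small number of cover-free sequences. A dual argument applies to ordinary factored models.

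The closest earlier results concern misspecified linear models. Du et al. (2020), Van Roy and Dong (2019) and Lattimore et al. (2020) identified an amplification of roughly the square root of the dimension, and Dong and Yang (2023) studied sparse models. Our lower bound follows their idea of hiding one good action among nearly orthogonal ones. Here, however, the learner sees the output of every subsystem, so the whole observation must be hidden and not just its mean. Values are also nonlinear in the parameters, so the linear upper bounds do not apply. Lu et al. (2024) treat approximately factored models with a simulator, and measure the error by the worst admissible choice of marginals. We work on-line and measure it by the best fit.

The statistical ingredients of our algorithm are known. We use Scheffé tests (Devroye and Lugosi, 2001), and compare two candidates only where they disagree, as in Diuk et al. (2009), Szita and Szepesvári (2011) and Amortila et al. (2024). The combinatorial ingredients come from Kautz and Singleton (1964), Füredi (1996) and Staddon et al. (2001). To our knowledge, the link between these objects and mistake bounds, and the resulting thresholds, are new.

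Section 2 defines the model and Section 3 states the results for decomposable families. Section 4 contains the main proofs. Section 5 treats factored models, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Model Formulation

All sets are finite. The state is $s=(s^1,\dots,s^N)$, and we write $x=(s,a)$ for a state-action pair. After each step the learner observes $o=(y,r^1,\dots,r^N,\bar s)$, which consists of the coupling vector, the local rewards and the next state. In a *decomposable family* $\Theta=\times_i\Theta^i$, with $|\Theta^i|\le m$, the observation has law
$$P_\theta(o|x)=\prod_{i=1}^N\alpha_i(y^i|s^i,a,\theta^i)\,\eta_i(r^i|s^i,a,\theta^i)\prod_{i=1}^N\beta_i(\bar s^{\,i}|s^i,a,y,\theta^i).$$
The *true model* is an arbitrary kernel $P(o|x)$. Under every model, the total reward $r=\sum_ir^i$ lies in $[0,1]$. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. The optimal value functions are $V^*$ for the true model and $V^*_\theta$ for $M_\theta$.

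We write $\|\cdot\|$ for total variation distance, which is half the $l_1$ distance, and set $d_x(\theta,\theta')=\|P_\theta(\cdot|x)-P_{\theta'}(\cdot|x)\|$.

**Definition 1** *The true model is **$\zeta$-close** to the family if some $\theta_0\in\Theta$ satisfies $\|P(\cdot|x)-P_{\theta_0}(\cdot|x)\|\le\zeta$ for all $x$.*

### 2.2 Performance Metrics

A learner $\mathcal A$ maps each history $h_t$ to a distribution over actions. It knows the family, the accuracy $\epsilon$ and the tolerance $\zeta$. Let $V^{\mathcal A}(h_t)=\mathbb E\{\sum_{j\ge0}\gamma^jr_{t+j}\mid h_t\}$, computed in the true model. We use the criterion of Kakade (2003).

**Definition 2** *Step $t$ is a **mistake** if $V^{\mathcal A}(h_t)<V^*(s_t)-\epsilon$. The **policy mistake count** $PMC(\epsilon)$ is the total number of mistakes.*

## 3. The Lower Bound and the Robust PEL Algorithm

Let
$$\rho_*=\min\{N,\sqrt{Nm}\},\qquad \Psi=\min\Big\{\frac N\rho,\ \frac{Nm}{\rho^2}\Big\}.$$

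**Theorem 3** *There is an absolute constant $c_0>0$ with the following property. Let $N\ge8$, $m\ge2$, $\rho\ge1$, $\gamma\ge1/2$, $0<\epsilon\le H/17$ and $\zeta=\epsilon/(\rho H^2)$. There is a decomposable family such that every learner, on some $\zeta$-close true model, satisfies*
$$PMC(\epsilon)\ge\Big\lfloor\frac1{128}\exp\Big(c_0\max\Big\{\frac{\rho_*}{\rho}\log(Nm),\ \Psi\Big\}\Big)\Big\rfloor$$
*with probability at least $1/2$.*

The true models in the proof are themselves decomposable. They have two states and many actions. Section 5 gives a version with three actions.

The algorithm that complements this bound is optimistic state by state, like PEL. It replaces likelihood ratios by bounded pairwise tests, which we call duels. It updates them only when the plausible models disagree substantially. Fix an order on $\Theta$.

**Algorithm 1** Robust Parameter Elimination (R-PEL)

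**Input:** the family, $\epsilon$, $\delta$ and an integer $k\ge1$.

**Initialize:** Set $\zeta=\epsilon/(52kH^2)$, $L=\lceil\log(2|\Theta|/\delta)/(2\zeta^2)\rceil$ and $J_0=\Theta$. Give each pair $\theta<\theta'$ a score and a counter, both zero.

**For** $t=0,1,\dots$ **do**

1. **Act:** Choose $\theta(t)\in\arg\max_{\theta\in J_t}V^*_\theta(s_t)$. Play an action $a_t$ optimal for $\theta(t)$ at $s_t$, and observe $o_t$. Let $x_t=(s_t,a_t)$.
2. **Check:** Call step $t$ *uncertain* if $d_{x_t}(\theta,\theta')>24k\zeta$ for some $\theta,\theta'\in J_t$. If it is not, set $J_{t+1}=J_t$ and skip items 3 and 4.
3. **Update:** For each pair $\theta<\theta'$ in $J_t$ with $d_{x_t}(\theta,\theta')>4\zeta$, let $E=\{o:P_\theta(o|x_t)>P_{\theta'}(o|x_t)\}$. Increase the counter by one, and add to the score
$$\mathbb I\{o_t\in E\}-\tfrac12\big(P_\theta(E|x_t)+P_{\theta'}(E|x_t)\big).$$
4. **Eliminate:** While some pair $\theta<\theta'$ of remaining parameters has counter $L$, remove $\theta'$ if its score is positive, and remove $\theta$ otherwise. The remaining parameters form $J_{t+1}$.

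**Theorem 4** *Let $0<\epsilon<H$ and $0<\delta<1$. Suppose the true model is $\epsilon/(52kH^2)$-close to a decomposable family. With probability at least $1-\delta$, R-PEL satisfies*
$$PMC(\epsilon)\le C\,B\,\frac{k^2H^6}{\epsilon^3}\log\frac{2|\Theta|}\delta\,\log\frac2\delta,\tag{1}$$
*where $C$ is an absolute constant and*
$$B=\min\Big\{k\,m^{\lceil N/k\rceil},\ \ k+(2k^2)^{\lceil 2Nm/k^2\rceil}\Big\}.$$

Let $PMC^*(N,m,\rho)$ be the least $K$ such that every decomposable family has a learner that makes at most $K$ mistakes, with probability at least $1-\delta$, on each $\epsilon/(\rho H^2)$-close model.

**Corollary 5** *Fix $\gamma\ge1/2$, $0<\epsilon\le H/17$ and $0<\delta<1/2$. Let $N\ge8$, $m\ge2$ and $\rho\ge52$.*

*(a) For constants $c,C>0$ independent of $N$, $m$ and $\rho$,*
$$c\Psi-C\le\log(1+PMC^*)\le C(1+\Psi)\log(Nm).$$
*If $m\ge N$, the left side improves to $c\Psi\log(Nm)-C$.*

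*(b) Along any sequence of triples $(N,m,\rho)$, the count $PMC^*$ is bounded by a polynomial in $Nm$ if and only if $\rho=\Omega(\rho_*)$.*

The plausible set of R-PEL need not be a product, and this is essential. A *product eliminator* keeps nonempty lists $J^i_t\subseteq\Theta^i$, which shrink according to any deterministic rule based on the entire history. It acts as in item 1, with $J_t=\times_iJ_t^i$. D-PEL has this form.

**Theorem 6** *Let $\gamma\ge1/2$, $0<\epsilon\le H/17$ and $1\le\rho\le N/68$. For every $K$ there is a decomposable family with $m=2$ such that every product eliminator, on some $\epsilon/(\rho H^2)$-close model, makes at least $K$ mistakes with probability at least $1/2$.*

The proof is in Appendix A. For $m=2$, large $N$ and $\sqrt N\le\rho\le N/68$, R-PEL therefore has a polynomial bound, while product eliminators have no bound at all in terms of $N,m,\epsilon,\gamma$.

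## 4. Proof of the Main Results

Section 4.1 reduces the lower bound to hiding a rare alarm, and Section 4.2 hides it with a code. Section 4.3 contains the structural part of the upper bound, which limits how often a plausible parameter can reveal a new large error. Section 4.4 deduces a bound on the number of uncertain steps. Section 4.5 shows that a mistake makes an early uncertain step likely. Section 4.6 combines these facts.

### 4.1 A Search Lemma

In all lower bounds we set
$$\kappa=17\epsilon/H^2,\qquad R=34\rho .$$
Our assumptions give $\kappa\le1/H\le1/2$. If an event has probability $\kappa$ at each step, its first time $\tau\ge0$ satisfies
$$\mathbb E\gamma^\tau=\frac{\kappa}{1-\gamma+\gamma\kappa}\ge\frac{\kappa H}2.\tag{2}$$

**Lemma 7** *Let $M_\emptyset$ be a deterministic model with zero rewards at all reachable states. Let $\{M_c\}_{c\in\mathcal C}$ be models with the same initial state. Suppose that for every $x=(s,a)$ with $s$ reachable in $M_\emptyset$:*

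1. *$M_c$ produces the same observation as $M_\emptyset$, except with probability $\kappa_c(x)\le\kappa$;*
2. *$\kappa_c(x)>0$ for at most a fraction $1/T$ of the indices $c$;*
3. *the optimal value of $s$ in each $M_c$ is at least $\kappa H^2/8$.*

*Then every learner, on some $M_c$, makes at least $\lfloor T/128\rfloor$ mistakes with probability at least $1/2$.*

**Proof** Assume $T\ge128$. Say that $x$ *touches* $c$ if $\kappa_c(x)>0$. Run the learner on $M_\emptyset$, and in this run define
$$\omega_t(c)=\sum_{j\ge0}\gamma^j\,\mathbb P\{x_{t+j}\text{ touches }c\mid h_t\}.$$
Draw $c$ uniformly and independently. Couple the run on $M_c$ with the run on $M_\emptyset$ until the first deviating observation.

No reward is earned before that deviation, and the return from then on is at most $H$. Hence, if there is no deviation before $t$, we have $V^{\mathcal A}(h_t)\le\kappa H\omega_t(c)$ in $M_c$. If also $\omega_t(c)\le H/16$, the loss is at least $\kappa H^2/16>\epsilon$, so $t$ is a mistake.

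Condition 2 gives $\mathbb E\,\omega_t(c)\le H/T$, and so $\mathbb P\{\omega_t(c)>H/16\}\le1/8$. Consider the first $\lfloor T/2\rfloor$ steps. By Markov's inequality, the probability that more than half of them have $\omega_t(c)>H/16$ is at most $1/4$. The probability of a deviation among them is at most $(T/2)(\kappa/T)\le1/4$. Thus at least $\lfloor T/2\rfloor/2$ mistakes occur with probability at least $1/2$. The same holds for some fixed $c$. ∎

### 4.2 Proof of Theorem 3

Say that $\mathcal C\subseteq\mathbb Z_Q^\ell$ has *spread* $T$ if each word of $\mathcal C$ agrees in more than $\ell/R$ positions with at most a fraction $1/T$ of the words of $\mathcal C$.

**Lemma 8** *(a) Let $Q$ be prime and $\ell\le Q$. The polynomials of degree at most $\lfloor\ell/R\rfloor$, evaluated at $\ell$ distinct points, form a code of spread $Q^{\ell/R}$.*

*(b) If $Q\ge6R$, then $\mathbb Z_Q^\ell$ has spread $2^{\ell/R}$.*

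**Proof** Let $j=\lfloor\ell/R\rfloor+1$. In (a) there are $Q^j$ words, and distinct words agree in fewer than $j$ positions. In (b) the fraction in question is at most $\binom\ell jQ^{-j}\le(eR/Q)^j\le2^{-j}$. ∎

**Step 1: the family.** Take a code of spread $T$ with
$$\ell\,\lceil Q/(m-1)\rceil\le N.\tag{3}$$
For each position $j$, split $\mathbb Z_Q$ into $\lceil Q/(m-1)\rceil$ parts of size at most $m-1$, and assign a subsystem to each part. Its parameter is a symbol of that part or a blank. Unused subsystems do nothing.

The actions are the words $w\in\mathcal C$. Define $p$ by $(1-p)^\ell=1-\kappa$, so that $p\le2\kappa/\ell$. A subsystem of position $j$ whose parameter equals $w_j$ sends the coupling value $1$ with probability $p$. In all other cases it sends $0$.

Only the first subsystem has a nontrivial state. It starts *idle*, with reward $0$. As soon as some coupling variable equals $1$, it moves to an absorbing *good* state, with reward $1$.

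**Step 2: the true models.** For $c\in\mathcal C$, let $\theta_c$ give each symbol $c_j$ to the subsystem of position $j$ whose part contains it, and blanks to all others. Let $M_c$ equal $M_{\theta_c}$, with one change: all coupling variables are $0$ whenever the action agrees with $c$ in at most $\ell/R$ positions. The two kernels differ by at most $p\ell/R\le2\kappa/R=\zeta$.

Let $M_\emptyset$ always send zeros. Conditions 1 and 2 of Lemma 7 hold by construction. By (2), always playing $c$ earns at least $\gamma H\cdot\kappa H/2\ge\kappa H^2/4$, which gives condition 3. It remains to choose the code.

**Step 3: the first term.** If $m>2N$, take $\ell=N$ and a prime $Q\in((m-1)/2,\,m-1]$. Then $\ell\le Q$, (3) holds, and $Nm\le Q^3$.

If $m\le2N$, take a prime $\ell=Q\in(\rho_*/4,\rho_*/2]$, which exists because $\rho_*\ge4$. The left side of (3) is $Q$ when $Q\le m-1$, and at most $4Q^2/m$ otherwise. Both are at most $N$. Also $Nm\le2\rho_*^2\le Q^7$.

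In both cases Lemma 8(a) gives $\log T\ge\rho_*\log(Nm)/(28R)$.

**Step 4: the second term.** Let $g=\lceil6R/(m-1)\rceil\le13\max\{1,R/m\}$. Then $N/(gR)\ge c_1\Psi$ for an absolute constant $c_1>0$. If $g\le N$, take $Q=g(m-1)$ and $\ell=\lfloor N/g\rfloor$. Then (3) holds, and Lemma 8(b) gives $\log_2T\ge c_1\Psi/2$. If $g>N$, then $\Psi\le1/c_1$, and the bound from this term is zero for small $c_0$.

The better of the two codes proves the theorem. ∎

### 4.3 Chains and Cover-Free Sequences

For the rest of Section 4, let $\zeta=\epsilon/(52kH^2)$ and let $\theta_0$ be as in Definition 1. A *chain* is a sequence of pairs $(x_j,\vartheta_j)$, with $\vartheta_j\in\Theta$, such that
$$d_{x_j}(\vartheta_j,\theta_0)>12k\zeta\ \text{ for all }j,\qquad d_{x_i}(\vartheta_j,\theta_0)\le4\zeta\ \text{ for all }i<j.\tag{4}$$

A sequence of sets is *$k$-cover-free* if no member is contained in the union of at most $k$ later members. We identify a vector $\theta$ with the set $\{(i,\theta^i):i\le N\}$. The next lemma is an ordered version of classical bounds (see Appendix B for the proof).

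**Lemma 9** *(a) A $k$-cover-free sequence of vectors in $\Theta$ has length at most $km^{\lceil N/k\rceil}$.*

*(b) A $k$-cover-free sequence of subsets of an $n$-element set has length at most $k+(2k^2)^{\lceil2n/k^2\rceil}$.*

The key point is that the error of a vector assembled from accurate vectors grows with the number of vectors used, and not with the number of subsystems.

**Lemma 10** *In a decomposable family, suppose that $\theta$ is covered by $\theta_1,\dots,\theta_j$. Then, for every $x$,*
$$d_x(\theta,\theta_0)\le3\sum_{l=1}^jd_x(\theta_l,\theta_0).\tag{5}$$
*Consequently every chain has length at most $B$.*

**Proof** Fix $x$. Let $\mu_\theta$ be the law of $z=(y,r^1,\dots,r^N)$, and let $\nu_\theta(\cdot|z)$ be the kernel of $\bar s$ given $z$. Both are products over subsystems. Define
$$D(\theta)=\|\mu_\theta-\mu_{\theta_0}\|+\mathbb E_{z\sim\mu_{\theta_0}}\|\nu_\theta(\cdot|z)-\nu_{\theta_0}(\cdot|z)\|.$$
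The two terms are the distances from the joint law $\mu_{\theta_0}\nu_\theta$ to $P_\theta$ and to $P_{\theta_0}$. The first is at most $d_x(\theta,\theta_0)$, since it compares marginals. By the triangle inequality the second is at most $2d_x(\theta,\theta_0)$. Therefore
$$d_x(\theta,\theta_0)\le D(\theta)\le3d_x(\theta,\theta_0).$$

Partition the subsystems into blocks $I_1,\dots,I_j$ such that $\theta$ equals $\theta_l$ on $I_l$. The distance between two product laws is at most the sum of the distances between their block marginals. On $I_l$ the marginal for $\theta$ equals the marginal for $\theta_l$, and taking marginals does not increase distance. Applying this to $\mu$, and to $\nu(\cdot|z)$ for each $z$, gives $D(\theta)\le\sum_lD(\theta_l)$. This proves (5).

If a member $\vartheta_i$ of a chain were covered by at most $k$ later members, (5) at $x_i$ would give $d_{x_i}(\vartheta_i,\theta_0)\le12k\zeta$, contrary to (4). So the vectors of a chain are $k$-cover-free, and Lemma 9 applies with $n=Nm$. ∎

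The remaining arguments use decomposability only through this bound on chains.

### 4.4 Counting Uncertain Steps

**Lemma 11** *On every trajectory, at most $LB$ steps $t$ are uncertain and satisfy $\theta_0\in J_t$.*

**Proof** At each such step, the triangle inequality gives some $\vartheta_t\in J_t$ with $d_{x_t}(\vartheta_t,\theta_0)>12k\zeta$. Join two such steps $\tau<t$ by an edge if $d_{x_\tau}(\vartheta_t,\theta_0)>4\zeta$.

Every earlier neighbor of $t$ increased the counter of the pair $\{\vartheta_t,\theta_0\}$. Both parameters belong to $J_t$, so this counter is below $L$. Greedy coloring in time order therefore uses at most $L$ colors. Each color class is a chain, and so has at most $B$ members. ∎

### 4.5 Explore or Exploit under Mismatch

The following adapts the explore-or-exploit argument of Dyagilev et al. Let $\sigma_t$ be the first uncertain step at or after $t$, with $\gamma^{\infty}=0$.

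**Lemma 12** *If $\theta_0\in J_t$ and $t$ is a mistake, then $\mathbb E\{\gamma^{\sigma_t-t}\mid h_t\}>\epsilon/(2H)$.*

**Proof** Let $U(s)=\max_{\theta\in J_t}V_\theta^*(s)$. On functions with values in $[0,H]$, the Bellman operators of $P$ and $P_{\theta_0}$ differ by at most $H\zeta$. Hence
$$V^*\le V^*_{\theta_0}+H^2\zeta\le U+H^2\zeta.$$

For $t\le\tau<\sigma_t$, the plausible set is still $J_t$ and $d_{x_\tau}(\theta(\tau),\theta_0)\le24k\zeta$. The Bellman equation for $\theta(\tau)$ gives
$$U(s_\tau)\le\mathbb E_{P_{\theta(\tau)}}\{r+\gamma U(\bar s)\mid x_\tau\}\le\mathbb E_{P}\{r+\gamma U(\bar s)\mid x_\tau\}+(24k+1)H\zeta.$$
Iterate this until $\sigma_t$. Since $U\le H$ and rewards are nonnegative,
$$V^*(s_t)\le V^{\mathcal A}(h_t)+H\,\mathbb E\{\gamma^{\sigma_t-t}\mid h_t\}+(24k+2)H^2\zeta .$$
The last term is at most $\epsilon/2$. ∎

### 4.6 Proof of Theorem 4 and Corollary 5

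**Step 1: $\theta_0$ survives.** Consider a duel involving $\theta_0$. Let $G$ be its score, signed so that positive values favor $\theta_0$, and let $n$ be its counter. Given the past, each increment of $G$ lies in an interval of length one. Its conditional mean is at least $d/2-\zeta>\zeta$, where $d>4\zeta$ is the distance between the two candidates at that step.

By Hoeffding's lemma, $\exp(-4\zeta G+2\zeta^2n)$ is a supermartingale. If $\theta_0$ loses, it reaches $e^{2\zeta^2L}\ge2|\Theta|/\delta$. By the maximal inequality and a union bound, $\theta_0$ is ever eliminated with probability at most $\delta/2$.

**Step 2: mistakes while it survives.** Call a mistake at time $t$ *counted* if $\theta_0\in J_t$. The plausible set is unchanged from $t$ to $\sigma_t$, so Lemma 11 gives, on every trajectory,
$$\sum_t\mathbb I\{\theta_0\in J_t\}\gamma^{\sigma_t-t}\le HLB.$$
By Lemma 12, the expected number of further counted mistakes, given any history, is at most $W=2H^2LB/\epsilon$.

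By Markov's inequality, each successive batch of $\lceil2W\rceil$ counted mistakes is completed with conditional probability at most $1/2$. So with probability at least $1-\delta/2$ there are at most $\lceil2W\rceil\lceil\log_2(2/\delta)\rceil$ of them. Combining this with Step 1 and substituting $L$ proves (1).

**Step 3: the corollary.** Take $k=\min\{N,\lfloor\rho/52\rfloor\}$. If $k=N$, then $B\le Nm$. Otherwise $k\ge\rho/104$. In both cases $\log B=O((1+\Psi)\log(Nm))$. Since $\log|\Theta|\le N\log m$, this proves the upper bound in (a).

The lower bounds in (a) follow from Theorem 3, because $\rho_*/\rho\ge\Psi$ when $m\ge N$.

If $\rho=\Omega(\rho_*)$, then $\Psi=O(1)$ and the upper bound is polynomial. Otherwise $\rho_*/\rho$ is unbounded, and Theorem 3 exceeds every polynomial in $Nm$. This proves (b). ∎

## 5. Factored Models

We now drop the finite parameter sets and consider the models of Kearns and Koller (1999). The state consists of $N$ bits, and the reward is a known function of the state with values in $[0,1]$. Each bit has a known set of parents. Given $x$, the next bits are independent, and the law of each depends only on the action and its parents.

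A *row* consists of a bit, an action and an assignment to the parents of that bit. The factored family allows an arbitrary probability in every row. Let $n$ be the number of rows, so that $n=O(N)$ when the numbers of parents and actions are bounded. The true model need not be factored.

**Theorem 13** *(a) Let $0<\epsilon<H$, $0<\delta<1$, and let $k\ge1$ be an integer. Some learner satisfies, on every model $\epsilon/(104kH^2)$-close to the factored family and with probability at least $1-\delta$,*
$$PMC(\epsilon)\le(2k^2)^{\lceil2n/k^2\rceil}\,\mathrm{poly}\big(n,k,H,1/\epsilon,\log(1/\delta)\big).$$

*(b) Let $H\ge N\ge12$, $0<\epsilon\le H/17$ and $\rho\ge1$. There is a factored family with three actions, and at most three parents and four children per bit, such that every learner, on some $\epsilon/(\rho H^2)$-close model, satisfies*
$$PMC(\epsilon)\ge\Big\lfloor\frac1{128}\exp\Big(c_2\max\Big\{\frac{\sqrt N}\rho\log N,\ \frac N{\rho^2}\Big\}\Big)\Big\rfloor$$
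*with probability at least $1/2$. Here $c_2>0$ is an absolute constant.*

Thus, with three parents, three actions and $\rho=\rho(N)\ge104$, a mistake bound polynomial in $N$, $H$ and $1/\epsilon$ exists if and only if $\rho=\Omega(\sqrt N)$.

### 5.1 Proof of the Upper Bound

Let $\zeta=\epsilon/(52kH^2)$, and restrict each row to a grid of spacing at most $\zeta/(2N)$. The true model is $\zeta$-close to the resulting finite family, and $\log|\Theta|\le n\log(2N/\zeta+2)$. Run R-PEL on this family. It suffices to bound the length of a chain.

Here the state-action pairs take the role that the parameters had in Lemma 10. Let $F(x)$ be the set of $N$ rows used at $x$. If $F(x)$ is covered by $F(x'_1),\dots,F(x'_j)$, partition the bits according to which $x'_l$ supplies their row. Comparing block marginals gives
$$d_x(\theta,\theta_0)\le\sum_{l=1}^j d_{x'_l}(\theta,\theta_0)\quad\text{for every }\theta.\tag{6}$$
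By (4) and (6), no set $F(x_j)$ in a chain is covered by at most $k$ *earlier* ones. The reversed sequence is therefore $k$-cover-free. By Lemma 9(b), inequality (1) holds with $B=k+(2k^2)^{\lceil2n/k^2\rceil}$. ∎

### 5.2 Proof of the Lower Bound

Suppose that $\mathcal C\subseteq\mathbb Z_Q^\ell$ has spread $T$, that $3\ell Q\le N$, and that $\mathcal C$ is the additive span of the cyclic shifts of one word $g$.

The model has a *cell* bit $u_{j,b}$ for each $(j,b)\in\mathbb Z_\ell\times\mathbb Z_Q$. The cells *display* a word $w$ when $u_{j,b}=\mathbb I\{w_j=b\}$. Initially they display the zero word, and all other bits are zero. The three actions permute the cells:
$$\textit{hold}:\ \bar u_{j,b}=u_{j,b},\qquad\textit{add}:\ \bar u_{j,b}=u_{j,b-g_j},\qquad\textit{shift}:\ \bar u_{j,b}=u_{j+1,b}.$$
Only words of $\mathcal C$ can be displayed. Each can be reached from any other within $\ell Q$ steps, by $\ell$ rounds of at most $Q-1$ additions followed by a shift.

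Each cell has an *alarm* bit. The alarms feed a balanced binary tree of $\ell Q-1$ OR bits. Its root sets a *flag* bit permanently, and the reward is the value of the flag. This uses $3\ell Q$ bits and respects the degree limits.

Define $p$ by $(1-p)^\ell=1-\kappa$. In the factored model associated with $c\in\mathcal C$, the next value of alarm $(j,b)$ is $1$ with probability $p\,u_{j,b}\mathbb I\{c_j=b\}$. The true model $M_c$ is the same, except that it raises no alarm when the cells display a word that agrees with $c$ in at most $\ell/R$ positions. The two kernels differ by at most $p\ell/R\le\epsilon/(\rho H^2)$.

Let $M_\emptyset$ raise no alarms. Conditions 1 and 2 of Lemma 7 hold. For condition 3, move to the word $c$ and hold it. Travel takes at most $\ell Q$ steps, and a successful step produces reward within $2+\lceil\log_2\ell Q\rceil\le2\ell Q$ steps. These delays total at most $H$, and $\gamma^H\ge1/4$. By (2), the value is at least $\kappa H^2/8$.

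It remains to choose the code.

- Take a prime $\ell=Q$ between $\frac12\sqrt{N/3}$ and $\sqrt{N/3}$. The code of Lemma 8(a) is spanned by the shifts of $g_j=j^d$, where $d=\lfloor\ell/R\rfloor<Q$. Indeed, successive finite differences of $g$ have degrees $d,d-1,\dots,0$. This gives $\log T=\Omega(\sqrt N\log N/\rho)$.
- Take $Q=\lceil6R\rceil$ and $\ell=\lfloor N/(3Q)\rfloor$. The code of Lemma 8(b) is spanned by the shifts of a unit vector, and gives $\log T=\Omega(N/\rho^2)$. If $\ell=0$, then $N/\rho^2$ is bounded, and the bound from this term is zero for small $c_2$. ∎

**Remark 14** With a simulator, a constant amplification suffices when the numbers of parents, children and actions are bounded. Color the bits with $O(1)$ colors so that the parents of any bit have distinct colors. The states that are constant on color classes, paired with all actions, give $O(1)$ pairs that cover every row. Run the duels on $L$ samples from each of these pairs. With probability at least $1-\delta$, the parameter $\theta_0$ survives, and every survivor is within $4\zeta$ of it at these pairs. By (6) every survivor is within $O(\zeta)$ of the true model everywhere, so its optimal policy is $O(H^2\zeta)$-optimal. The factor $\sqrt N$ thus comes from being confined to reachable states.

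## 6. Conclusion

A decomposable family can be learned with a polynomial number of mistakes exactly when the model error is $O\big(\epsilon(1-\gamma)^2/\min\{N,\sqrt{Nm}\}\big)$, in the worst case and in the parameter range of Corollary 5. When the local parameter sets are small, reaching this tolerance requires giving up the separate elimination lists of D-PEL.

Several questions remain. For $m<N$, our bounds on the exponent below the threshold may differ by a logarithmic factor, as do the classical bounds for cover-free families. We have not optimized the polynomial factors in (1). Finally, R-PEL enumerates the parameter vectors, and we do not know whether the threshold can be attained in polynomial time given a planning oracle.

## References

P. Amortila, T. Cao, and A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. In *COLT*, 2024.

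L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

C. Diuk, L. Li, and B. R. Leffler. The adaptive $k$-meteorologists problem and its application to structure learning and feature selection in reinforcement learning. In *ICML*, 2009.

J. Dong and L. F. Yang. Does sparsity help in learning misspecified linear bandits? In *ICML*, 2023.

S. S. Du, S. M. Kakade, R. Wang, and L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In *ICLR*, 2020.

K. Dyagilev, S. Mannor, and N. Shimkin. Reinforcement learning with polynomial learning rate in parameterized models. Manuscript, n.d.

Z. Füredi. On $r$-cover-free families. *Journal of Combinatorial Theory, Series A*, 73:172–173, 1996.

S. M. Kakade. *On the Sample Complexity of Reinforcement Learning*. PhD thesis, University College London, 2003.

W. H. Kautz and R. C. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10:363–377, 1964.

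M. Kearns and D. Koller. Efficient reinforcement learning in factored MDPs. In *IJCAI*, 1999.

T. Lattimore, M. Hutter, and P. Sunehag. The sample-complexity of general reinforcement learning. In *ICML*, 2013.

T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. In *ICML*, 2020.

C. Lu, L. Shi, Z. Chen, C. Wu, and A. Wierman. Overcoming the curse of dimensionality in reinforcement learning through approximate factorization. arXiv:2411.07591, 2024.

J. N. Staddon, D. R. Stinson, and R. Wei. Combinatorial properties of frameproof and traceability codes. *IEEE Transactions on Information Theory*, 47:1042–1049, 2001.

I. Szita and C. Szepesvári. Agnostic KWIK learning and efficient approximate reinforcement learning. In *COLT*, 2011.

B. Van Roy and S. Dong. Comments on the Du-Kakade-Wang-Yang lower bounds. arXiv:1911.07910, 2019.

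## Appendix A: Proof of Theorem 6

Let $\Theta^i=\{0,1\}$, and let the actions be $0,1,\dots,N$. Every subsystem keeps a copy of a common mode, which is *idle*, *good* or *test*. The initial mode is idle, and the other two are absorbing.

Define $p$ by $(1-p)^{N/2}=1-\kappa$. Under any action $a\ne0$, subsystem $i$ sends an alarm with probability $p\theta^i$. Under every action, subsystem 1 independently sends a switch signal with probability
$$\lambda=\min\Big\{\frac{\epsilon}{2H^2},\ \frac1{2(K+H)}\Big\}.$$
From idle, a switch leads to test. An alarm without a switch leads to good. The reward is paid by subsystem $\max\{a,1\}$, as follows.

| Mode | $a=0$ | $a\ne0$ |
|---|---|---|
| idle | $3\epsilon/H$ | $0$ |
| test | $3\epsilon/H$ | $\theta^a$ |
| good | $1$ | $1$ |

Removing the switch changes the value of any policy by at most $\lambda H^2\le\epsilon/2$. If $\theta$ has at least $N/2$ ones, then (2) gives
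$$V^*_\theta(\text{idle})\ge\kappa H^2/4-\epsilon/2>3.5\epsilon.$$
If action $0$ is optimal for $\theta$ in idle, then $V_\theta^*(\text{idle})\le3.5\epsilon$. Hence a product eliminator avoids action $0$ in idle as long as at least $N/2$ of its lists contain $1$.

The true model $M_i$ is the model of the $i$-th unit vector with the alarms removed. Its distance from the family is at most $p\le4\kappa/N\le\epsilon/(\rho H^2)$.

Until the switch, the eliminator follows the same deterministic history in all the models $M_i$. Let $\tau\le\infty$ be the first time on this history at which fewer than $N/2$ lists contain $1$.

Suppose $\tau\ge K+H$. At each $t<K$ on this history,
$$V^{\mathcal A}(h_t)\le3\epsilon\gamma^H+\epsilon/2<2\epsilon,$$
whereas always playing $0$ earns $3\epsilon$. So there are $K$ mistakes with probability at least $1-\lambda K\ge1/2$.

Suppose instead that $\tau<K+H$, and choose $i$ with $1\notin J^i_\tau$. With probability at least $1/2$ there is no switch before $\tau$, and test is almost surely reached afterwards. There, action $i$ is optimal for no remaining parameter, so it is never played. In $M_i$ the learner's value is then at most $3\epsilon$, while the optimal value is $H>4\epsilon$. Every later step is a mistake. ∎

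## Appendix B: Proof of Lemma 9

The arguments are those of Staddon et al. (2001) for (a) and Füredi (1996) for (b). We check that they only need covers by later members.

(a) Split the coordinates into at most $k$ blocks of size at most $\lceil N/k\rceil$. Each vector has a block on which it differs from every later vector, since otherwise it would be covered. Assign to the vector this block and its pattern there. No two members of the sequence receive the same assignment, and there are at most $km^{\lceil N/k\rceil}$ assignments.

(b) Let $u=\lceil2n/k^2\rceil$. Call a member *marked* if it has a nonempty subset of size at most $u$ that lies in no later member. Different marked members have different such subsets. If $u\le n$, their number is therefore at most $(en/u)^u\le(2k^2)^u$. If $u>n$, it is at most $2^n\le(2k^2)^u$.

Suppose there were $k$ unmarked members $F_0,\dots,F_{k-1}$, listed from latest to earliest. Then
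$$|F_i\setminus(F_0\cup\dots\cup F_{i-1})|>(k-i)u.$$
Otherwise this difference would split into at most $k-i$ pieces of size at most $u$. Each piece lies in a later member, so $F_i$ would be covered by at most $k$ later members. Summing over $i$ gives $n>uk(k+1)/2>n$, a contradiction. Hence fewer than $k$ members are unmarked. ∎
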